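# GENERALIZED MAXIMUM LIKELIHOOD WITH ESTIMATED ORDER: EXACT ERROR EXPONENTS FOR SEVERELY ILL-POSED LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized maximum likelihood (GML) can be less robust than generalized cross validation (GCV) when the order of smoothness is misspecified. Neumaier asked whether this remains so when the order is estimated together with the regularization parameter. We show that it does for severely ill-posed systems, and we determine the loss. We assume singular values with $-2\log\sigma_k\sim ak^\gamma$, a deterministic solution, Gaussian white noise of unknown level $\sigma\to0$, sufficiently many data, and penalties that are diagonal in the singular basis. In probability and up to logarithmic factors, GML raises the ideal noise amplification to a power whose worst value is $1+\gamma+o(1)$ for penalties built from $A^*A$, and $e^\gamma+o(1)$ for derivative penalties. For GCV the power is at most $1+o(1)$. We also find the exact worst-case orders of convergence under Hölder source conditions. With derivative penalties, GML has a suboptimal order even for fixed solutions with regularly decaying coefficients, and so does hierarchical Bayes under a mild condition on the hyperprior.

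**Key words.** regularization, severely ill-posed, generalized maximum likelihood, generalized cross validation, order of smoothness, empirical Bayes

**AMS subject classifications.** primary 65F22; secondary 65J20, 62G05

**1. Introduction.** A regularized solution of an ill-conditioned system $Ax\approx y$ depends on the weight $t$ of the penalty and on the order $p$ of smoothness that the penalty expresses. Usually neither the noise level nor the smoothness is known, so both parameters must be found from $y$.

Neumaier [10] derived for this purpose a family of merit functions containing GML and GCV. On the basis of simulations under a stochastic model, he recommended minimizing GML over $t$ and $p$ together. He also recalled the finding of Wahba [15] that GML with a wrong fixed $p$ can be inferior to GCV. Whether this persists when $p$ is estimated is left open at the end of Section 10 of [10].

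The available results encourage optimism. Tuning only the scale of a Gaussian prior by likelihood is suboptimal for very smooth solutions (Szabó et al. [14]), but tuning its order gives optimal rates up to slowly varying factors (Knapik et al. [7]). Stein [13] and Serra & Krivobokova [12] obtained favorable results for splines with both parameters estimated, although Petit [11] found that joint estimation can shift the estimated order in noise-free interpolation. All of this concerns polynomially decaying spectra. For exponential decay, rates are known when the parameters are chosen a priori [1, 8]. We know of no analysis of the joint estimate in that case.

We answer the question for singular values with $-2\log\sigma_k\sim ak^\gamma$. The backward heat equation on an interval has $\gamma=2$, and harmonic continuation in a disc has $\gamma=1$. The penalty is assumed diagonal in the singular basis, the noise is white and Gaussian of level $\sigma\to0$, and the dimension grows faster than $|\log\sigma|^{1+1/\gamma}$. The order ranges over all real $p\ge p_0$, and all bounds hold with probability tending to one.

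Let $\sigma\omega$ be the error of the ideal filter, and let $X_\nu=\{(A^*A)^{\nu/2}w:\|w\|\le1\}$. Write errors as $\sigma^{q/(1+q)+o(1)}$, so that $q$ is the smoothness that a method actually exploits. The main results are as follows.

| | GML, penalty built from $A^*A$ | GML, derivative penalty | GCV |
|---|---|---|---|
| worst power of $\omega$ in error$/\sigma$ | $1+\gamma$ | $e^\gamma$ | $1$ |
| $q$, worst case over $X_\nu$ | $\min\left(\nu,\frac{\nu+\gamma p_0}{1+\gamma}\right)$ | $e^{-\gamma}\nu$ | $\nu$ |
| $q$, fixed $x$ with $\log\lvert x_k\rvert\sim\nu\log\sigma_k$ | $\nu$ | $(1+\gamma)e^{-\gamma}\nu$ | $\nu$ |

The entries $1$ and $\nu$ are those of the ideal filter, and we prove them as upper bounds on the error. All other entries are exact. For example, take the backward heat equation with $x_k=\sigma_k$ and a derivative penalty. GCV has error at most $\sigma^{1/2+o(1)}$, while GML has error $\sigma^{3/(3+e^2)+o(1)}$, about $\sigma^{0.29}$.

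The reason is geometric. Consider the Picard plot [5] of the logarithms of the data coefficients. GML fits a curve that lies above the significant part of this plot and touches it at the *centroid* of the retained components, or on both sides of it. It then extrapolates that curve down to the noise level. If the plot bends downwards after the point of contact, GML inverts many components that contain only noise.

Section 2 fixes the notation. Section 3 exhibits the effect for an arbitrary fixed matrix, without any probability. Section 4 states the assumptions for the severely ill-posed case and proves preliminary bounds. Section 5 contains the key result, the centroid theorem. Sections 6 and 7 deduce the table, and Section 8 treats hierarchical Bayes.

Locating the estimates through the likelihood equations is standard [7, 12]; the centroid interpretation and the resulting exponents appear to be new. The bound for GCV is included for comparison. Its proof is a residual comparison of the kind that Jahn & Kirilin [6] use for spectral cut-off; see also Li & Werner [9].

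**2. Filters and merit functions.** Let $A=U\Sigma V^*\in\mathbb R^{m\times n}$, with $m\ge n$ and singular values $1\ge\sigma_1\ge\dots\ge\sigma_n>0$. Let $y=Ax+\sigma U\xi$, and write $x_k$ for the components of $V^*x$. We put

$$u_k=-2\log\sigma_k,\qquad L=-2\log\sigma,\qquad c=U^*y/\sigma=\theta+\xi,$$

so that $\theta_k=\sigma_kx_k/\sigma$ for $k\le n$ and $\theta_k=0$ for $k>n$.

A *smoothness scale* is a sequence $0\le z_1\le z_2\le\dots$. It defines smoothing matrices by $SS^*=V\operatorname{Diag}(e^{-pz_k})V^*$. Two scales are of particular interest.

- The *Tikhonov scale* $z_k=u_k$ gives $SS^*=(A^*A)^p$, as in Sections 3–10 of [10].
- A *derivative scale* has $z_k=b\log k+b'+o(1)$. It arises from the penalty $\|(I-\Delta)^{p/2}x\|^2$ when the singular vectors are the successive eigenfunctions of the Laplacian.

The minimizer $\hat x$ of $\|Ax-y\|^2+t\|S^{-1}x\|^2$ has the filter factors

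$$\varphi_k=\frac1{1+e^{-\ell_k}},\qquad \ell_k=-\log t-u_k-pz_k .$$

We set $\varphi_k=0$ for $k>n$, and $\psi_k=1-\varphi_k$. The *cutoff* $K$ is the number of indices $k\le n$ with $\ell_k\ge0$. The error is

$$\|\hat x-x\|^2/\sigma^2=\sum_{k\le n}e^{u_k}(\varphi_k\xi_k-\psi_k\theta_k)^2. \tag{1}$$

Let $[\psi]_s=(\frac1m\sum\psi_k^s)^{1/s}$ be the power mean, with the geometric mean for $s=0$. For fixed $s\in[0,1]$ define

$$F=m\log\frac{Q}{\|\xi\|^2}+P,\qquad Q=\sum_{k\le m}\psi_k^{1+s}c_k^2,\qquad P=-(1+s)m\log[\psi]_s\ge0. \tag{2}$$

Up to a term independent of $(t,p)$, this is $m$ times the merit function $f_{0s}$ of [10]. Its minimization therefore needs neither $\sigma$ nor $\xi$. The case $s=0$ is GML, and $s=1$ is GCV.

We minimize over all $t>0$ and all real $p\ge p_0$, where $p_0\ge0$. If the infimum is not attained, $\hat x$ denotes any limit of estimates along a minimizing sequence. An error bound proved for all *nearly optimal* parameters, those with $F\le\inf F+1$, holds for such limits too.

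Our benchmark is the *ideal amplification* $\omega$, defined by

$$\omega^2=1+\sum_{k\le n}e^{u_k}\min(\theta_k^2,1).$$

For white noise, the best filter factors chosen with knowledge of $x$ and $\sigma$ have a mean squared error between $\frac12\sigma^2(\omega^2-1)$ and $\sigma^2(\omega^2-1)$; cf. Donoho & Johnstone [2].

**3. A fixed matrix.** The mechanism is easiest to see when $x$ is a combination of the first $M$ singular vectors. Truncation at $M$ then gives $\|\hat x-x\|^2/\sigma^2=\sum_{k\le M}\xi_k^2/\sigma_k^2$. GML goes much further, however small the noise is.

THEOREM 3.1. *Let $A$, $x$ and $\xi$ be fixed, with $z_1<\dots<z_n$ and all $\xi_k\ne0$. Suppose that $x_M\ne0$ for some $M\ge2$, and that $x_k=0$ for $k>M$. Let $R$ be the largest index with*

$$(z_1+\dots+z_R)/R<z_M,$$

*and suppose that $R\le n-2$. Then, as $\sigma\to0$, GML satisfies*

$$\sum_{k\le R}\frac{\xi_k^2}{\sigma_k^2}\le\liminf\frac{\|\hat x-x\|^2}{\sigma^2}\le\limsup\frac{\|\hat x-x\|^2}{\sigma^2}\le\sum_{k\le R+2}\frac{\xi_k^2}{\sigma_k^2}.$$

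*The same holds if $p$ is restricted to the integers.*

*Proof.* Note that $R\ge M$. Up to a constant, $F$ is the minimum over $\alpha>0$ of

$$\Lambda=\sum_{k\le m}(\log v_k+c_k^2/v_k),\qquad v_k=\alpha/\psi_k .$$

Put $g(z)=(z_{R+1}-z)/(z_{R+1}-z_M)$. We may choose $\alpha=1$, an integer $p$, and $t$ such that $\ell_k=Lg(z_k)+O(1)$. Hence nearly optimal parameters, with the optimal $\alpha$, satisfy

$$\Lambda\le L\sum_{k\le R}g(z_k)+O(1).$$

Each term of $\Lambda$ is at least $1+\log c_k^2$, which is bounded below. So each term is $O(L)$, and

$$\log c_k^2-O(\log L)\le\log v_k\le O(L).$$

Pass to a subsequence along which $L^{-1}\log v_k\to\rho_k$ for all $k$. Then $\rho_k\ge0$, $\rho_M\ge1$ and $\sum\rho_k\le\sum_{k\le R}g(z_k)$. For $k\le n$ we have $\log v_k=\log\alpha+\max(0,-\log t-pz_k)+O(1)$, so $\rho_k$ is a convex function of $z_k$.

By the definition of $R$, there is $\tau\in(0,1]$ with $z_1+\dots+z_R+\tau z_{R+1}=(R+\tau)z_M$. Since $g$ is affine, $\sum_{k\le R}g(z_k)=R+\tau$. Jensen's inequality gives

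$$R+\tau\le(R+\tau)\rho_M\le\sum_{k\le R}\rho_k+\tau\rho_{R+1}\le\sum_{k\le m}\rho_k\le R+\tau .$$

Thus equality holds throughout. It follows that $\rho_M=1$, that $\rho_k=0$ for $k\ge R+2$, and that $\rho_k=\rho(z_k)$ for $k\le R+1$ with an affine function $\rho$. Convexity gives $\rho(z_{R+2})\le0$, while $\rho(z_{R+1})\ge0$. So $\rho$ is strictly decreasing, positive at $z_1,\dots,z_R$, and negative beyond $z_{R+2}$.

Since $\log\alpha\le\log v_{R+2}=o(L)$, we have $\psi_k\le e^{-L\rho(z_k)+o(L)}$ for $k\le R$. Hence $\varphi_k\to1$ for $k\le R$, and $\psi_k\theta_k\to0$ for all $k$.

The relation $\log\alpha+\ell_k=L\rho(z_k)+o(L)$ now holds for $k=1,2$. It extends to all $k\le n$ because $\ell_k+u_k$ is affine in $z_k$. Therefore $\varphi_k=\alpha e^{\ell_k}/v_k\to0$ for $k>R+2$, and the claim follows from (1). □

For example, let $\sigma_k=10^{-k}$, $n\ge13$ and $M=5$. The Tikhonov scale gives $R=8$, and $z_k=2\log k$ gives $R=11$. A noise amplification of order $10^5$ is thus replaced by one of order at least $10^8$ or $10^{11}$.

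**4. Severely ill-posed systems.** From now on, $u_k$ and $z_k$ are fixed infinite nondecreasing sequences of nonnegative numbers with

$$u_k\sim ak^\gamma,\qquad z_k=b\,h(k)+b'+o(k^\beta),\qquad h(\lambda)=\frac{\lambda^\beta-1}{\beta}. \tag{3}$$

Here $a,b,\gamma>0$ and $\beta\ge0$, with $h=\log$ for $\beta=0$. If $\beta>\gamma$ we require $p_0=0$. Then $p_*=\lim p_0z_k/u_k$ is finite. The Tikhonov scale has $\beta=\gamma$ and $p_*=p_0$. A derivative scale has $\beta=0$ and $p_*=0$.

We let $\sigma\to0$. The matrix has the first $n$ of these singular values, and we assume

$$m\ge n,\qquad n/D\to\infty\ \text{ for }\ D=L^{1+1/\gamma},\qquad \|x\|\le1,\qquad \xi\sim N(0,I). \tag{4}$$

The solution may depend on $\sigma$. A *fixed* solution consists of the first $n$ terms of one infinite sequence. *With high probability* means with probability tending to one. Landau symbols are uniform in $(t,p)$, and $C$ denotes constants independent of $\sigma$ and $x$.

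Put $K_0=\lceil(\log L)^{1/\gamma}\rceil$ and $\eta=L^{-2-2(1+\beta)/\gamma}$. Let $N=O(L^{1/\gamma})$ be the number of indices with $u_k\le2L$. For $k>N$ we have $|\theta_k|\le e^{-u_k/4}$. Splitting the sum at $N$, we find

$$\sum_{k\le n}\min(\theta_k^2,\eta)^{1/2}(1+z_k)\to0. \tag{5}$$

Let $M$ be the smallest index $\ge K_0$ such that $\theta_k^2<\eta$ for all $k>M$. Then $M\le N$ for small $\sigma$. Since either $M=K_0$ or $\theta_M^2\ge\eta$,

$$e^{u_M}\le L^C\omega^2. \tag{6}$$

By the strong law of large numbers, and by (5) and Markov's inequality, we have with high probability

$$\sum_{k\le j}\xi_k^2=j+o(\max(j,K_0))\ \text{ uniformly in } j\le m,\qquad \sum_{k>M}|\theta_k\xi_k|\le1. \tag{7}$$

We work on this event. The first lemma shows that the transition zone of every filter is narrow.

LEMMA 4.1. *For an integer $K$ with $K_0\le K\le n$, put*

$$d_k=(u_K-u_k)_++(u_k-u_{K+1})_+,\qquad \zeta_k=\frac{z_k-z_K}{bK^\beta}.$$

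*For fixed $\kappa>0$, uniformly in $K$,*

$$\sum_{k\le n}e^{-\kappa d_k}(1+\xi_k^2)(1+|\zeta_k|)=o(K).$$

*Proof.* Fix a small $\varepsilon>0$. By (3) and (7), the indices with $|k-K|\le\varepsilon K$ contribute $O(\varepsilon K)+o(K)$. For the other indices, $d_k$ is at least a positive multiple of $\max(k,K)^\gamma$, and the remaining factors are polynomially bounded in $\max(k,K)$. Their contribution tends to zero. □

The differences of $\ell_k$ are at least as large in modulus as those of $u_k$. So $|\ell_k|\ge d_k$ if $K$ is the cutoff. Also $\varphi_k\le e^{-d_k}$ for $k>K$ whenever $K$ is at least the cutoff. Consequently, for cutoffs $K\ge K_0$ and fixed $\kappa>0$,

$$\sum_{k\le m}(1-\psi_k^\kappa)=K+o(K). \tag{8}$$

For an arbitrary cutoff $K$, apply the lemma with $\max(K,M)$, and use $c_k^2\ge\xi_k^2-2|\theta_k\xi_k|$ beyond this index. This gives

$$Q\ge\sum_{k\le M}\psi_k^{1+s}c_k^2+\|\xi\|^2-(1+o(1))\max(K,M). \tag{9}$$

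LEMMA 4.2. *With high probability, $\inf F\le CD$. For each fixed $C_1$, with high probability all parameters with $F\le C_1D$ satisfy*

$$K=O(D),\qquad P=O(D),\qquad \sum\psi_k^{1+s}\theta_k^2=O(D),\qquad Q=(1+o(1))m .$$

*Proof.* Take $p=p_0$, and choose $t$ such that $\ell_N=0$. For $k\le N$ we have $\ell_k\ge L-u_k$, hence $\psi_k\theta_k^2\le x_k^2$. With (5) and (7) this gives $Q\le\|\xi\|^2+O(M)$. Moreover $\ell_1=O(L)$, so Lemma 4.1 and $[\psi]_s\ge[\psi]_0$ give

$$P\le(1+s)\sum\log(1+e^{\ell_k})=O(NL).$$

Thus $\inf F\le CD$.

Now let $F\le C_1D$. Put $s'=s+\frac12$ and $\rho=(1+s)/s'\ge\frac43$. Since $[\psi]_s\le[\psi]_{s'}$,

$$F\ge m\log\frac Q{\|\xi\|^2}-\rho m\log\Big(\frac1m\sum\psi_k^{s'}\Big). \tag{10}$$

Fix a small $\varepsilon>0$. If $M\le K\le(1-\varepsilon)m$, then (8)–(10) give

$$F\ge-(\rho-1)m\log(1-K/m)-o(K)\ge K/4,$$

so that $K=O(D)$.

Suppose that $K>(1-\varepsilon)m$. The $c_k^2$ are independent, and each is stochastically at least $\xi_k^2$. By the strong law, there is therefore a constant $\kappa_0>0$ such that

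$$\sum_{k>m-j}c_k^2\ge\kappa_0j\qquad\text{for all } j\le m,$$

except on an event whose probability is as small as we prescribe. The right side of (10) does not change when $\psi$ is replaced by the nondecreasing sequence $\tilde\psi=\psi/\psi_m$. Summation by parts gives $\sum\tilde\psi_k^{1+s}c_k^2\ge\kappa_0\sum\tilde\psi_k^{1+s}$.

For $k\le(1-2\varepsilon)m$ we have $\tilde\psi_k\le\psi_k/\psi_K\le2e^{u_k-u_K}$. These indices contribute less than $1=\tilde\psi_m$ to $\sum\tilde\psi_k^{s'}$. Hölder's inequality on the remaining indices yields

$$\Big(\sum\tilde\psi_k^{s'}\Big)^\rho\le2^\rho(3\varepsilon m)^{\rho-1}\sum\tilde\psi_k^{1+s}.$$

So (10) gives $e^{F/m}\ge(1-o(1))\kappa_02^{-\rho}(3\varepsilon)^{1-\rho}$. If $\varepsilon$ was chosen small enough, then $F\ge m$, which contradicts (4).

Hence $K=O(D)=o(m)$, and (9) gives $Q\ge\|\xi\|^2-O(D)$. Together with $F\le C_1D$ and $P\ge0$, this implies $P=O(D)$ and $Q=\|\xi\|^2+O(D)$. Using (9) once more, we get $\sum_{k\le M}\psi_k^{1+s}c_k^2=O(D)$. The bound involving $\theta$ follows from $\theta_k^2\le2c_k^2+2\xi_k^2$, (5) and (7). □

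The next lemma reduces the analysis of the error to finding the cutoff. We set $u_0=0$.

LEMMA 4.3. *With high probability, all nearly optimal parameters satisfy*

$$\|\hat x-x\|^2/\sigma^2\le L^C\big(\omega^2+e^{(1+o(1))u_K}\big). \tag{11}$$

*If $s=0$ and $u_K/\log L\to\infty$, then also*

$$\|\hat x-x\|^2/\sigma^2\ge e^{(1-o(1))u_K}. \tag{12}$$

*Proof.* Since $s\le1$, Lemma 4.2 gives $\psi_k^2\theta_k^2\le O(D)\min(\theta_k^2,1)$. Hence $\sum e^{u_k}\psi_k^2\theta_k^2=O(D)\,\omega^2$.

Apply Lemma 4.1 with $K'=\max(K,K_0)$. For $k>K'$ we have $e^{u_k}\varphi_k^2\le e^{u_{K'+1}-d_k}$. So $\sum e^{u_k}\varphi_k^2\xi_k^2=O(K')e^{u_{K'+1}}$, and (11) follows from (1).

For (12), restrict (1) to $(1-2\varepsilon)K<k\le(1-\varepsilon)K$. There $\ell_k/\log L\to\infty$, so $\varphi_k\to1$ and $\sum\psi_k^2\theta_k^2\le O(D)\max\psi_k\to0$. The sum of the $\xi_k^2$ over this range is $(\varepsilon+o(1))K$. Finally let $\varepsilon\to0$. □

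**5. The centroid theorem.** In this section $s=0$. Define

$$\mu=(1+\beta)^{-1/\beta},\qquad \Gamma=\mu^{-\gamma},$$

with $\mu=1/e$ for $\beta=0$. Then

$$h(\mu)=-\frac1{1+\beta}=\int_0^1h(\lambda)\,d\lambda,\qquad h(1/\mu)=1 .$$

Thus $\mu K$ is asymptotically the index at which $z_k$ equals the mean of $z_1,\dots,z_K$. The Tikhonov scale has $\Gamma=1+\gamma$, and a derivative scale has $\Gamma=e^\gamma$.

We call $k\le n$ a *contact index* if $\theta_k^2\ge\eta e^{|\ell_k|}$. With $B=C\log L$, a contact index satisfies $k\le M$ and $|\ell_k|\le\log\theta_k^2+B$.

Put $\pi_k=m\varphi_k\psi_kc_k^2/Q$. Differentiating (2) gives

$$dF=\sum(\varphi_k-\pi_k)\,d\ell_k .$$

At a minimizer, the following relations therefore hold, with zero in place of $o(K)$:

$$\sum(\pi_k-\varphi_k)=o(K),\qquad \sum(\pi_k-\varphi_k)\zeta_k\ \begin{cases}=o(K)&\text{if }p>p_0,\\ \ge-o(K)&\text{if }p=p_0.\end{cases} \tag{13}$$

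THEOREM 5.1. *Assume (3) and (4). With high probability, the following holds for all parameters with $F\le C_1D$.*

(i) *For all $k\le n$ we have $\log\theta_k^2\le\max(\ell_k,0)+B$.*

(ii) *If $K\ge K_0$ and (13) holds, there is a contact index $j\ge(\mu-o(1))K$.*

(iii) *If in addition $p>p_0$, there is a contact index $i\le(\mu+o(1))K$.*

*Proof.* Part (i) follows from $\psi_k\theta_k^2=O(D)$.

By (3), $\zeta_{\lfloor\lambda K\rfloor}\to h(\lambda)$ for $\lambda>0$, and $\sum_{k\le K}\zeta_k=h(\mu)K+o(K)$. Lemma 4.1 therefore gives

$$\sum\varphi_k=K+o(K),\qquad \sum\varphi_k\zeta_k=h(\mu)K+o(K).$$

Since $Q\sim m$, we have $\pi_k\le3e^{-|\ell_k|}(\theta_k^2+\xi_k^2)$. If $k$ is not a contact index, this is at most $3\min(\theta_k^2,\eta)+3e^{-d_k}\xi_k^2$. Also $|\zeta_k|\le C(z_k+\log2K)$. By (5) and Lemma 4.1, the indices without contact contribute only $o(K)$ to $\sum\pi_k(1+|\zeta_k|)$.

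It now follows from (13) that the contact indices carry total weight $\sum\pi_k=K+o(K)$. Their weighted mean of $\zeta_k$ is at least $h(\mu)-o(1)$, and it equals $h(\mu)+o(1)$ if $p>p_0$. Some contact index lies at or above this mean, and some contact index lies at or below it. Since $\zeta_k$ is nondecreasing and $h$ is strictly increasing, (ii) and (iii) follow. □

Minimizers exist whenever we need them. Indeed, $P=O(D)$ bounds $\ell_1$ from above, and $z_{K_0}>z_1$ for small $\sigma$. So the nearly optimal parameters with $\ell_{K_0}\ge0$ form a compact set. Every minimizing sequence therefore has a subsequence that either converges to a minimizer with $K\ge K_0$, or has $K<K_0$ throughout. In the second case, (11) bounds the error by $\sigma L^C\omega$, which implies all upper bounds below.

**6. The error estimate.** We can now compare the merit functions for arbitrary solutions.

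THEOREM 6.1. *Assume (3) and (4). With high probability,*

$$\|\hat x-x\|\le\sigma L^C\omega^{\Gamma+o(1)}\quad\text{if } s=0,\qquad \|\hat x-x\|\le\sigma L^C\omega^{1+o(1)}\quad\text{if } 0<s\le1 .$$

*For $s=0$, no number smaller than $\Gamma$ can be used, even if only fixed solutions are considered.*

*Proof.* Let $s=0$ and $K\ge K_0$. By Theorem 5.1(ii), $(\mu-o(1))K\le M$. Hence $u_K\le(\Gamma+o(1))u_M$, and the bound follows from (6) and (11). Sharpness is shown after Theorem 7.3.

Let $s>0$, and let $M'$ be the first index $\ge M$ with $z_{M'}<z_{M'+1}$. By (3), $M'\sim M$. Letting $p\to\infty$ with suitable $t$, we obtain truncation at $M'$ as a limit of admissible filters. By (5) and (7),

$$\inf F\le m\log\frac{\sum_{k>M'}c_k^2}{\|\xi\|^2}-\Big(1+\frac1s\Big)m\log\Big(1-\frac{M'}m\Big)=\frac Ms+o(M).$$

Nearly optimal parameters have $K=o(m)$. If $K\ge M$, then (8) and (9) give

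$$F\ge-K+(1+1/s)K-o(K)=K/s-o(K).$$

Thus $K\le(1+o(1))M$, and (6) and (11) apply again. □

The proof shows why $s=0$ is exceptional. For $s>0$, a retained component costs about $1+1/s$, however steep the filter is. For $s=0$ it costs about $\ell_k$, so GML prefers a flat filter with a late cutoff. The argument for $s>0$ also works for integer $p$, provided that $p_0$ is an integer.

**7. Order of convergence.** We first consider the worst case over the source set $X_\nu=\{x:\sum x_k^2/\sigma_k^{2\nu}\le1\}$, where $\nu>0$.

No method has a worst-case exponent better than $\nu/(1+\nu)$. To see this, take the first $j$ with $\sigma_j^{1+\nu}\le\sigma$, and the solution whose only nonzero component is $x_j=\sigma_j^\nu$. It has $\theta_j\le1$, so it cannot be distinguished reliably from zero, and its norm is $\sigma^{\nu/(1+\nu)+o(1)}$.

THEOREM 7.1. *Assume (3) and (4). Put $q=\nu$ if $0<s\le1$, and*

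$$q=\min\Big(\nu,\ p_*+\frac{\nu-p_*}{\Gamma}\Big)\quad\text{if } s=0 .$$

*For $x\in X_\nu$, with high probability $\|\hat x-x\|\le\sigma^{q/(1+q)-o(1)}$. If $s=0$ and $\nu>p_*$, there are solutions $x\in X_\nu$, depending on $\sigma$, for which with high probability*

$$\|\hat x-x\|=\sigma^{q/(1+q)+o(1)}=\sigma\,\omega^{\Gamma+o(1)}.$$

*Proof.* Splitting the sum that defines $\omega$ at $u_k=L/(1+\nu)$, we get $\omega^2\le L^Ce^{L/(1+\nu)}$. With Theorem 6.1 this settles $s>0$.

Let $s=0$ and $K\ge K_0$. The contact index $j$ of Theorem 5.1(ii) satisfies

$$u_j\ge(1/\Gamma-o(1))u_K,\qquad |\ell_j|\le L-(1+\nu)u_j+B. \tag{14}$$

In particular, $u_K=O(L)$. If $j\ge K$, then $(1+\nu)u_K\le L+B$. If $j<K$, then $\ell_j\ge(1+p_*)(u_K-u_j)-o(L)$, so

$$(1+p_*)u_K+(\nu-p_*)u_j\le L+o(L).$$

Use the lower bound for $u_j$ in (14) if $\nu\ge p_*$, and $u_j\le u_K$ otherwise. In all cases $(1+q)u_K\le L+o(L)$, and (11) gives the upper bound.

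Now let $\nu>p_*$, and put $\tau=1/(\Gamma(1+q))$. Then

$$1-(1+\nu)\tau=(1+p_*)(\Gamma-1)\tau>0 . \tag{15}$$

Choose $j$ with $u_j\sim\tau L$, and let $x_j=\sigma_j^\nu$ be the only nonzero component. Then $\log\omega^2\sim\tau L$ and $\log\theta_j^2\sim(1-(1+\nu)\tau)L$. Theorem 5.1(i) gives $K\ge j$, and $j$ is the only possible contact index.

If $p>p_0$, part (iii) gives $u_K\ge(\Gamma-o(1))u_j$. If $p=p_0$, then $\ell_{K+1}<0$ and part (i) give

$$(1+p_*)(u_K-u_j)+o(L)\ge\ell_j\ge\log\theta_j^2-B .$$

By (15), this leads to the same inequality. Thus $u_K\sim\Gamma\tau L=L/(1+q)$, and (12) completes the proof. □

Restricting $p$ to the integers $p_0,p_0+1,\dots$, as suggested in [10], does not remove this loss. Take $\tau$ slightly larger in the example. If $p>p_0$, then $K\sim j/\mu$, so $\ell_j\ge(1+p_*)(\Gamma-1)\tau L-o(L)$. This contradicts the contact at $j$. Hence every minimizer over the real orders has $p=p_0$, and the two searches give the same result. The last displayed inequality then makes $u_K/L$ arbitrarily close to $1/(1+q)$.

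In the Tikhonov scale, the loss of order comes from nonuniformity in $x$.

THEOREM 7.2. *Assume (3) and (4) with $z_k=u_k$. If $x\neq0$ is fixed and $\sum x_k^2/\sigma_k^{2\nu}<\infty$, then with high probability GML satisfies $\|\hat x-x\|\le\sigma^{\nu/(1+\nu)-o(1)}$.*

*Proof.* The bound for $\omega$ and the relations (14) remain valid, with constants depending on $x$. Write $\ell_k=(1+p)(\hat u-u_k)$, so that $\hat u\ge u_K$. Theorem 5.1(i), applied to a fixed nonzero component, gives $(1+p)\hat u\ge L-O(\log L)$.

Suppose that $(1+\nu)u_K\ge(1+\varepsilon)L$. By (14), $u_j<\hat u$, and $u_j$ is at least a positive multiple of $L$. Therefore

$$L(1-u_j/\hat u)-O(\log L)\le\ell_j\le L-(1+\nu)u_j+O(\log L).$$

This gives $u_j(1+\nu-L/\hat u)\le O(\log L)$, a contradiction. Now apply (11). □

A fixed solution does suffer as soon as the logarithms of its coefficients decay at a higher power of $k$ than the scale provides. No gaps or other irregularities are needed.

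THEOREM 7.3. *Assume (3) and (4), and let $x$ be fixed, with all $x_k\ne0$ and*

$$E_k:=-\log x_k^2\sim a_1k^\delta,\qquad a_1>0,\quad \delta\ge\gamma,\quad \delta>\beta .$$

*Put $\chi=(1+\delta)\mu^\delta<1$, and define $K_*$ and $K^\circ$ as the positive solutions of*

$$aK_*^\gamma+a_1K_*^\delta=L,\qquad a(K^\circ)^\gamma+\chi a_1(K^\circ)^\delta=L .$$

*Then $\log\omega^2\sim aK_*^\gamma$. With high probability, GML has $K\sim K^\circ$ and*

$$\log\big(\|\hat x-x\|^2/\sigma^2\big)\sim a(K^\circ)^\gamma .$$

*Proof.* We have $\chi<1$ because $\delta^{-1}\log(1+\delta)$ is decreasing. The formula for $\omega$ follows from $\log\theta_k^2=L-u_k-E_k$ by splitting its defining sum at $(1\pm\varepsilon)K_*$. Round $K_*$ to an integer, and note that $K_*^\delta$ is of exact order $L$. Write

$$\ell_k=L-u_k-g_k,\qquad g_k=L+\log t+pz_k .$$

For $k\le(1-\varepsilon)K_*$, $\log\theta_k^2$ is at least a positive multiple of $L$. So Theorem 5.1(i) gives $K\ge(1-o(1))K_*$ and

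$$g_k\le E_k+B\qquad\text{for } k\le(1-\varepsilon)K_*. \tag{16}$$

Every contact index satisfies

$$k\le(1+o(1))K_*,\qquad g_k\ge E_k-B. \tag{17}$$

Let $j$ be the contact index from part (ii). It shows that $K=O(K_*)$, and that $g_j-g_1$ is at least a positive multiple of $L$. Our assumptions imply $p_0z_j=o(L)$. Hence $p>p_0$, and part (iii) provides a contact index $i\le(\mu+o(1))K$. Since $-B\le g_i\le g_K\le L$, we obtain

$$pK_*^\beta=O(L),\qquad g_{K_*}=O(L). \tag{18}$$

Consider any sequence of outcomes in our high-probability events. By (18) we may pass to a subsequence along which

$$\frac{g_{\lfloor\lambda K_*\rfloor}}{a_1K_*^\delta}\to G(\lambda)=G_0+G_1h(\lambda),\qquad \frac{(i,j,K)}{K_*}\to(\lambda_i,\lambda_j,\lambda_K).$$

Here $\lambda_i\le\mu\lambda_K\le\lambda_j\le1$ and $\lambda_K\ge1$. From $\ell_K\ge0>\ell_{K+1}$ we also get

$$u_K+g_K=L+o(L). \tag{19}$$

Since $\delta>\beta$, the function $H(\lambda)=\lambda^\delta-G(\lambda)$ is a strictly convex function of $h(\lambda)$. It is nonnegative on $(0,1]$ by (16), and it vanishes at $\lambda_j$ by (17). So it is strictly decreasing on $(0,\lambda_j]$.

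If $\lambda_i=0$, then $G\ge0$ everywhere by (17) and monotonicity. This forces $H(0+)=0$, which is impossible. So $\lambda_i>0$, and $H(\lambda_i)=0$ by (17). Therefore

$$\lambda_i=\lambda_j=\mu\lambda_K .$$

If $\lambda_j=1$, then $G(1)=1$, $G_1\ge\delta$ and $\lambda_K=1/\mu>1$. Thus $G(\lambda_K)>1$, contrary to (19). Hence $\lambda_j$ is an interior minimum of $H$, and $G$ is the tangent there:

$$G(\lambda)=\lambda_j^\delta\big(1+\delta h(\lambda/\lambda_j)\big).$$

Since $h(1/\mu)=1$, we get $G(\lambda_K)=\chi\lambda_K^\delta$. Now (19) says that $aK^\gamma+\chi a_1K^\delta\sim L$, that is, $K\sim K^\circ$. Lemma 4.3 gives the error. □

Two cases deserve to be spelled out.

If $\delta=\gamma>\beta$ and $a_1=\nu a$, then

$$\|\hat x-x\|=\sigma^{\chi\nu/(1+\chi\nu)+o(1)},\qquad \sigma\omega=\sigma^{\nu/(1+\nu)+o(1)}.$$

For a derivative scale, $\chi=(1+\gamma)e^{-\gamma}$. This is $2/e$ for $\gamma=1$ and $3/e^2$ for $\gamma=2$. Together with Theorems 6.1 and 7.2, the latter applied to all exponents below $\nu$, this gives the last row of the table.

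If $\delta>\gamma$, then

$$\|\hat x-x\|=\sigma\,\omega^{\Gamma(1+\delta)^{-\gamma/\delta}+o(1)}.$$

For example, $\sigma_k=e^{-k}$ and $x_k=e^{-k^2}$ give the power $2/\sqrt3$ in the Tikhonov scale. As $\delta\to\infty$, the power tends to $\Gamma$. Since $\log\omega$ grows like a positive power of $L$, this proves the sharpness asserted in Theorem 6.1.

**8. Averaging over the parameters.** One might hope to avoid the loss by integrating over the parameters instead of optimizing them. Give the noise variance $v$ the prior $dv/v$, and let $x$ have the conditional prior $N(0,(v/t)SS^*)$. Independently of $v$, give $(\log t,p)$ a fixed probability density $\varpi$ on $\mathbb R\times[p_0,\infty)$.

THEOREM 8.1. *Under the assumptions of Theorem 7.3, suppose that $\varpi\ge C^{-1}e^{-C(|\log t|+p)}$. For every $\varepsilon>0$, the largest posterior probability of any ball of radius*

$$\sigma\exp\big(\tfrac12(1-\varepsilon)a(K^\circ)^\gamma\big)$$

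*tends to zero in probability.*

*Proof.* Let $s=0$, $\varepsilon_0=(\log L)^{-1/2}$ and $T=\varepsilon_0^2K_*L$. We first show that all parameters with $F\le\inf F+T$ have $K\sim K^\circ$, using the device of Ekeland [3].

Take $\ell_{K_*}$ and $bK_*^\beta p$ as coordinates, with the $\ell^1$ distance. Minimize $F$ plus $\varepsilon_0K_*$ times the distance from the given point. The new point has no larger value of $F$, and it lies within distance $\varepsilon_0L$. Its partial derivatives are at most $\varepsilon_0K_*$ in modulus, except that only the lower bound holds for the second derivative direction when $p=p_0$.

By Theorem 5.1(i), the cutoff $K$ of the new point is at least $(1-o(1))K_*$. Changing the reference index from $K_*$ to $K$, we obtain (13) with errors $O(\varepsilon_0K_*(1+|\log(K/K_*)|))=o(K)$. So the proof of Theorem 7.3 applies to the new point. It shows that $\ell_{\lfloor\lambda K_*\rfloor}/L$ converges to a strictly decreasing function of $\lambda$ that vanishes at $\lim K^\circ/K_*$. The given point has the same limit, since the distance is $o(L)$. Its cutoff is therefore asymptotic to $K^\circ$.

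The posterior density of $(\log t,p)$ is proportional to $\varpi e^{-F/2}$. By (18), a minimizer has $|\log t|+p=O(L\log L)$. On the set $F\le\inf F+1$, the gradient of $F$ with respect to $(\log t,p)$ is bounded by $2\sum(\varphi_k+\pi_k)(1+z_k)$. This is at most $L^C$ by (5) and Lemmas 4.1 and 4.2. So the set contains a half disc of radius $L^{-C}$ centered at the minimizer. It follows that the posterior probability of $F>\inf F+T$ is at most

$$\exp(-T/2+O(L\log L))\to0 .$$

For the remaining parameters, $v/\sigma^2$ is conditionally distributed as $Q$ divided by a chi-squared variable with $m$ degrees of freedom, so it tends to one. Given $(v,t,p)$, the component $x_K$ is normal with variance $v\varphi_Ke^{u_K}\ge\frac12ve^{u_K}$. Since $u_K\sim a(K^\circ)^\gamma$, the probability of any interval of the stated radius tends to zero. □

Thus the posterior contracts no faster, in exponent, than the GML estimate converges.

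**9. Concluding remarks.** Theorem 7.1 suggests two remedies within GML. In the Tikhonov scale, a lower bound $p_0\ge\nu$ restores the optimal worst-case exponent on $X_\nu$. Alternatively one can use a steeper scale, since $\Gamma\to1$ as $\beta\to\infty$. Outside GML, every fixed $s\in(0,1]$ gives the ideal exponent.

The results have limits. Sections 4–8 do not cover polynomial spectra or penalties that do not commute with $A^*A$, and they determine exponents rather than constants. The upper bounds say nothing about convergence for solutions of merely finite Sobolev smoothness, where $\omega=\sigma^{-1+o(1)}$. Finally, the bounds hold in probability. Rare large errors can ruin the mean squared error of cross validation for rapidly decaying spectra (see Golubev [4]), and we make no claim about that criterion.
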